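# THE WORST-CASE RATE OF HIGH-ORDER SPLINE RECONSTRUCTION IN IRREGULAR SAMPLING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A function with spectrum in $[-\omega,\omega]$ can be recovered from samples with gaps at most $\delta<\pi/\omega$ by alternating spline interpolation and low-pass filtering. Gröchenig analyzed this algorithm for linear splines and asked for the optimal constants for splines of higher order. We treat interpolating splines of odd degree $2m-1$. For fixed $\rho=\delta\omega/\pi<1$ the worst convergence factor over all sampling sets has the exact order $\rho^{2m}/m^2$. As $m\to\infty$, it is asymptotic to
$$\left(\frac{\pi}{e\,m\cos(\delta\omega/2)}\right)^{2}\rho^{2m}$$
if and only if $\rho$ is irrational. For rational $\rho$ it is eventually smaller by a fixed factor. The slow sampling sets are almost equispaced, yet their convergence factor is exponentially larger than that of regular sampling.

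&nbsp;

Many algorithms for irregular sampling consist of two steps. The samples $f(x_j)$ are spread out by a partition of unity, and the result is projected onto the band-limited functions. The same steps are then applied to the residual. Gröchenig [2] showed that this procedure converges for step functions and for piecewise linear functions whenever the maximal gap $\delta$ and the bandwidth $\omega$ satisfy $\rho=\delta\omega/\pi<1$. His convergence factors are $\rho$ and $\rho^2$. In [2, §4.1] he left open which sampling rate is needed for splines of higher order, and what the best constants are.

We study this problem for spline interpolation of degree $2m-1$, so that the partition of unity consists of the fundamental splines. The case $m=1$ is the algorithm of [2, Theorem 3].

High-order splines have a long history in sampling theory. Schoenberg [7] treated regular samples. Lyubarskiĭ and Madych [5] and Pesenson [6] recovered band-limited functions from irregular samples as limits of spline interpolants of increasing order. Thao, Rzepka, and Miśkowicz [9] recognized the piecewise linear algorithm as a method of alternating projections in a Sobolev norm.

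The best explicit estimates for arbitrary knots that we know are due to Sande, Manni, and Speleers [8, Theorems 1 and 4]. They bound errors of spline approximation by $(\delta/\pi)^r\|f^{(r)}\|$, which in our setting corresponds to the factor $\rho^{2m}$. Their constant cannot be improved for Sobolev classes. The extremal functions, however, oscillate at the frequency $\pi/\delta$, which lies outside the band. For band-limited functions and regular samples the true factor is only about $(\rho/(2-\rho))^{2m}$. This exponential gap raises two questions:

1. *Can irregular sampling be much slower than regular sampling with the same maximal gap?*

2. *How does the worst convergence factor depend on the order of the splines?*

Let $R_m(\rho)$ denote this worst factor. In §2 we prove explicit bounds for every $m$, among them $R_m(\rho)\ge\rho^{2m}/(1+e^2m^2)$. Thus the base $\rho^2$ cannot be improved. The main result is obtained in §§3 and 4: for fixed $0<\rho<1$,
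$$\lim_{m\to\infty}\frac{m^2R_m(\rho)}{\rho^{2m}}=\Gamma(\rho):=\left(\frac{\pi}{e\cos(\pi\rho/2)}\right)^2\qquad\text{if $\rho$ is irrational.}\tag{1}$$
If $\rho$ is rational, all limit points of this sequence lie in $[0.68\,\Gamma(\rho),\Gamma(\rho))$. We do not determine the exact constant in the rational case, nor the exact value of $R_m(\rho)$ for an individual $m$.

The proofs turn on how much low-frequency content a function can have if its zeros are $\delta$-dense. A nearly extremal function looks like $\sin(\pi x/\delta)$, and low frequencies are produced only where a gap is shorter than $\delta$. In §3 the short gaps are placed in resonance with the edge of the band. In §4 their total effect is bounded by means of a subharmonic function whose Riesz measure records them. For rational $\rho$ the resonance cannot be maintained, because each short gap shifts the phase of all later points.

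## 1. Preliminaries

We write $\|\cdot\|$ and $\|\cdot\|_1$ for the norms of $L^2(\mathbb R)$ and $L^1(\mathbb R)$, and put
$$\hat f(\xi)=\int f(x)e^{-ix\xi}\,dx,\qquad d\sigma_f=|\hat f(\xi)|^2\,\frac{d\xi}{2\pi}.$$
Let $B^2_\omega$ be the space of $f\in L^2$ with spectrum in $[-\omega,\omega]$, and let $P$ be the orthogonal projection onto it. A strictly increasing sequence $X=(x_j)_{j\in\mathbb Z}$, unbounded in both directions, is *$\delta$-dense* if $x_{j+1}-x_j\le\delta$ for all $j$.

The problem is invariant under dilations. **In all proofs we take $\delta=\pi$ and $\omega=\rho$.** For $m\ge1$ let $H_X$ be the space of functions in the Sobolev space $H^m(\mathbb R)$ that vanish on $X$.

**Lemma 1 (Wirtinger's inequality).** *If $X$ is $\pi$-dense and $h\in H_X$, then $\int(\xi^2-1)\,d\sigma_h\ge0$, and*
$$\|h^{(m)}\|^2\ge\int\big(\xi^{2m}+m(1-\xi^2)\big)\,d\sigma_h\ge\|h\|^2.\tag{2}$$

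*Proof.* If $h$ vanishes at both ends of an interval of length at most $\pi$, then $\int|h|^2\le\int|h'|^2$ on that interval [4]. Summing over the gaps gives the first assertion and the first inequality in (2). The integrand in (2) is at least $1$ by Bernoulli's inequality. □

Thus $H_X$ is a Hilbert space with the norm $\|h^{(m)}\|$. For $f\in H^m$ let $Sf$ be the element of $f+H_X$ whose $m$th derivative has the least norm. It depends only on the samples of $f$. It is the interpolating spline of degree $2m-1$ with simple knots $X$, formally $\sum f(x_j)\psi_j$ with the fundamental splines $\psi_j$ (see [1]). We use only the variational description.

Put $A=PS$ on $B^2_\omega$. The algorithm is
$$\phi_0=Af,\qquad\phi_{n+1}=\phi_n-A\phi_n,\qquad f_n=\sum_{k=0}^n\phi_k.\tag{3}$$
Since $f-f_n=(\mathrm{Id}-A)^{n+1}f$, its *convergence factor* is the spectral radius $r_m(X)$ of $\mathrm{Id}-A$. This is the infimum of all $\gamma$ for which an estimate $\|f-f_n\|\le C\gamma^n\|f\|$ holds on $B^2_\omega$. We define
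$$R_m(\rho)=\sup\{r_m(X):X\text{ is }\delta\text{-dense}\},\qquad\rho=\delta\omega/\pi.$$

**Lemma 2 (The convergence factor).** *For every $\delta$-dense $X$,*
$$r_m(X)=\sup_{0\ne h\in H_X}\frac{\|Ph^{(m)}\|^2}{\|h^{(m)}\|^2},\tag{4}$$
*and real $h$ suffice. Moreover, $\|(\mathrm{Id}-A)^{n+1}\|\le\rho^m r_m(X)^{n+1/2}$ for $n\geq 0$.*

*Proof.* Let $J:H_X\to B^2_\omega$ be the restriction of $P$, and let $T$ be the multiplier $|\xi|^m$ on $B^2_\omega$. Then $\|T\|=\rho^m$, and $\|J\|\le1$ by (2). For $f\in B^2_\omega$ and $h\in H_X$, the minimality of $Sf$ gives
$$\langle(f-Sf)^{(m)},h^{(m)}\rangle=\langle f^{(m)},h^{(m)}\rangle=\langle T^2f,Jh\rangle.$$
Hence $f-Sf=J^*T^2f$ and $\mathrm{Id}-A=JJ^*T^2$. This operator has the same spectral radius as $(TJ)^*TJ$, namely $\|TJ\|^2$. That is (4). The norm estimate follows from
$$(\mathrm{Id}-A)^{n+1}=J\big((TJ)^*TJ\big)^n(TJ)^*T.$$
Finally, the numerator and the denominator in (4) are each the sum of the contributions of $\operatorname{Re}h$ and $\operatorname{Im}h$. □

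**Lemma 3 (Trigonometric test functions).** *Let $g(x)=\sum a_l\cos(\xi_lx+\varphi_l)$ be a nonzero finite real sum with distinct frequencies $\xi_l>0$. If $g$ vanishes on $X$, then*
$$r_m(X)\ge\sum_{\xi_l<\omega}a_l^2\xi_l^{2m}\Big/\sum_la_l^2\xi_l^{2m}.$$

*Proof.* Take a Schwartz function $\chi\ne0$ with compact spectrum, insert $h(x)=g(x)\chi(\varepsilon x)$ in (4), and let $\varepsilon\to0$. □

## 2. Bounds for every order

**Theorem 1.** *Let $m\ge1$ and $0<\rho=\delta\omega/\pi<1$.*

(a) *Reconstruction: For every $\delta$-dense $X$ and every $f\in B^2_\omega$ the iteration (3) converges to $f$, and*
$$\|f-f_n\|\le\rho^mR_m(\rho)^{n+1/2}\|f\|.$$

(b) *Size of the factor:*
$$\frac{\rho^{2m}}{1+e^2m^2}\le R_m(\rho)\le\frac{\rho^{2m}}{\rho^{2m}+m(1-\rho^2)}.\tag{5}$$

*Proof.* The integrand in (2) is positive, and for $|\xi|\le\rho$ it is at least $\xi^{2m}\big(1+m(1-\rho^2)\rho^{-2m}\big)$. With (4) this gives the upper bound in (5). Part (a) then follows from Lemma 2.

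For the lower bound let $\lambda=1+1/m$, let $0<\beta<\rho$, and put
$$g(x)=\sin\lambda x+m^{-1}\cos\beta x.$$
Since $\sin(\pi/2m)\ge1/m$, each interval $|\lambda x-\pi j|\le\pi/2m$ contains a zero of $g$. The real zeros of $g$ therefore form a $\pi$-dense set $X$. Lemma 3 gives
$$r_m(X)\ge\frac{\beta^{2m}}{m^2\lambda^{2m}+\beta^{2m}}\ge\frac{\beta^{2m}}{e^2m^2+1}.$$
Now let $\beta\to\rho$. □

The factor $r_m(X)$ is also an approximation constant. Let $\mathcal S_{m-1}(X)$ be the space of square-integrable splines of degree $m-1$ with simple knots $X$.

**Corollary 1.** *For every $\delta$-dense $X$,*
$$\sup\{\operatorname{dist}(f,\mathcal S_{m-1}(X))^2:f\in B^2_\omega,\ \|f\|=1\}=r_m(X).$$
*Hence our estimates for $R_m(\rho)$ also describe the worst error of $L^2$-approximation of band-limited functions by splines of degree $m-1$.*

*Proof.* The compactly supported functions are dense in $H_X$. So $s\in L^2$ is orthogonal to the closed subspace $\{h^{(m)}:h\in H_X\}$ exactly when the distribution $s^{(m)}$ is a sum of point masses on $X$, that is, when $s\in\mathcal S_{m-1}(X)$. Consequently
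$$\operatorname{dist}(f,\mathcal S_{m-1}(X))=\sup_{0\neq h\in H_X}|\langle f,h^{(m)}\rangle|/\|h^{(m)}\|.$$
Take the supremum over $f$ and use (4). □

*Discussion.* 1. For $\rho>1$ the set $\delta\mathbb Z$ is not a set of uniqueness. The critical sampling rate is therefore the Nyquist rate for every $m$. This part of the theorem is essentially known (cf. [6, 8]). For $m=1$ the upper bound in (5) is the factor $\rho^2$ of [2].

2. For $X=\pi\mathbb Z$ the operator $A$ is the multiplier $\big(\sum_k(\xi/(\xi+2k))^{2m}\big)^{-1}$ of cardinal spline interpolation [7]. Hence $r_m(\pi\mathbb Z)\sim(\rho/(2-\rho))^{2m}$. With twofold oversampling, regular samples give a factor of about $9^{-m}$, while the worst factor is at least $4^{-m}/(1+e^2m^2)$.

3. The B-splines also form a partition of unity, but raising their order does not help. On $\delta\mathbb Z$ the centered B-splines of order $k$ give the multiplier $(\sin(\delta\xi/2)/(\delta\xi/2))^k$, so the convergence factor tends to $1$ as $k\to\infty$. This is why we use interpolation.

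## 3. Slow sampling sets

For rational $\rho\in(0,1)$ let $L$ be the least positive integer with $L(1-\rho)\in2\mathbb Z$. Then $L\ge3$. For irrational $\rho$ put $L=\infty$. We write $\operatorname{sinc}t=(\sin t)/t$, with $\operatorname{sinc}0=1$.

**Theorem 2.** *For every $0<\rho<1$,*
$$\liminf_{m\to\infty}\frac{m^2R_m(\rho)}{\rho^{2m}}\ge\operatorname{sinc}^2(\pi/L)\,\Gamma(\rho).$$

*Proof.* 1. Fix $n\ge2$ and put
$$d_l=\Big(1-\frac ln\Big)\operatorname{sinc}\frac{\pi l}{L},\qquad D(\theta)=1+2\sum_{l=1}^{n-1}d_l\cos l\theta.$$
This is the Fejér kernel averaged over shifts in $[-\pi/L,\pi/L]$, so $D\ge0$. Note that $d_l=0$ if $L$ divides $l$.

Let $\lambda=1+m^{-1}+m^{-3/2}$, and choose an irrational $\beta$ with $\rho/\lambda-m^{-2}<\beta<\rho/\lambda$. Define $\beta_l\in(-1,1)$ by
$$\beta_l\equiv1-l(1-\beta)\pmod2.$$
Then $\beta_1=\beta$, and the numbers $|\beta_l|$ are positive and distinct. If $d_l\ne0$, then $l(1-\rho)\notin2\mathbb Z$, so $|\beta_l|$ stays away from $1$ as $m\to\infty$. Therefore
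$$q(y)=-\pi\sum_{l=1}^{n-1}d_l\,\frac{\cos\beta_l(y-\pi/2)}{\cos(\pi\beta_l/2)}$$
and its derivative are bounded uniformly for large $m$. Since $q(y)+q(y+\pi)=-2\pi\sum d_l\cos\beta_ly$, we have
$$(-1)^j\big(q(\pi j)+q(\pi j+\pi)\big)=\pi-\pi D\big(\pi(1-\beta)j\big).\tag{6}$$

2. The function $g(y)=\sin y+q(y)/m$ has zeros
$$y_j=\pi j-(-1)^jq(\pi j)/m+O(m^{-2}),$$
uniformly in $j$. By (6),
$$y_{j+1}-y_j=\pi+\frac\pi m-\frac\pi mD\big(\pi(1-\beta)j\big)+O(m^{-2})\le\pi\lambda$$
for large $m$. Thus $X=(y_j/\lambda)$ is $\pi$-dense, and $g(\lambda x)$ vanishes on $X$.

3. Apply Lemma 3 and keep only the frequency $\lambda\beta$ in the numerator. It satisfies $\rho-2m^{-2}<\lambda\beta<\rho$, and we obtain
$$r_m(X)\ge\left(\frac{\pi d_1}{m\cos(\pi\beta/2)}\right)^2\frac{(\lambda\beta)^{2m}}{\lambda^{2m}(1+O(m^{-2}))}=(1+o(1))\,d_1^2\,\Gamma(\rho)\frac{\rho^{2m}}{m^2}.$$
Let $m\to\infty$ and then $n\to\infty$. □

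*Remark.* For fixed $n$, all gaps of these sets lie between $\delta(1-O(1/m))$ and $\delta$. The loss against regular sampling is thus not caused by clustering.

## 4. Optimality of the constant

**Theorem 3.** *For every $0<\rho<1$,*
$$\limsup_{m\to\infty}\frac{m^2R_m(\rho)}{\rho^{2m}}\le\Gamma(\rho).$$
*If $\rho$ is rational, the inequality is strict.*

Throughout this section $\rho$ is fixed and $m$ is large. The constants $c,C>0$ may depend on $\rho$, and all estimates, including the terms $o(1)$, are uniform in the sampling set. A quantity is *negligible* if it is $O(m^{-N})$ for every $N$.

### 4.1. Passage to an entire function

Put $\rho'=\rho+2m^{-2}$ and $\eta=m^{-2/3}$.

**Lemma 4.** *Let $X_0$ be $\pi$-dense. There is a $\pi$-dense $X=(x_j)$ with gaps at least $m^{-2}$ and at most four points in any interval of length $\pi$, and there is a real $f\in L^1\cap L^2$ with spectrum in $[-1-2\eta,1+2\eta]$, such that*
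$$\rho^{-2m}r_m(X_0)\le(1+o(1))\int_{|\xi|\le\rho'}e^{-2m||\xi|-\rho|}\,d\sigma_f,\tag{7}$$
$$\|f\|\le1,\qquad\|f\|_1\le Cm^4,\qquad\|f''+f\|^2\le2/m,\tag{8}$$
$$e^{-2|t|}\|f(\cdot+it)\|^2\le\tfrac12+\tfrac12e^{-2|t|}+o(1)\qquad(|t|\le m),\tag{9}$$
$$\sum_j|f(x_j)|^2\le\exp(-2m^{1/4}).\tag{10}$$

*Proof.* 1. *Thinning.* Let $d=1+m^{-2}$. Starting from one point of $X_0$, pass repeatedly to the farthest point of $X_0$ within distance $\pi d$, both to the right and to the left. The resulting gaps lie in $(\pi m^{-2},\pi d]$. Two consecutive gaps on the same side of the starting point add up to more than $\pi d$. Dividing this subset by $d$ gives a set $X$ of the required kind.

By (4) and a dilation, some real $h\in H_X$, $h\neq0$, satisfies
$$\int_{|\xi|\le\rho d}\xi^{2m}\,d\sigma_h\ge(1-1/m)\,r_m(X_0)\,\|h^{(m)}\|^2.$$
Introduce the weights
$$w_0(\xi)=e^{-2m||\xi|-\rho|},\qquad w_1(\xi)=\begin{cases}e^{2m(|\xi|-1)},&|\xi|\le1,\\ \xi^{2m},&|\xi|>1.\end{cases}$$
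Their logarithms are $2m$-Lipschitz. For $|\xi|\le\rho d$,
$$\xi^{2m}\le(\rho d)^{2m}e^{-2m(\rho d-|\xi|)}\le(1+o(1))\rho^{2m}w_0(\xi).$$
Also $0\le w_1-\xi^{2m}\le C/m$ everywhere. Using (2), we get
$$\int_{|\xi|\le\rho d}w_0\,d\sigma_h\ge(1-o(1))\rho^{-2m}r_m(X_0)\int w_1\,d\sigma_h.\tag{11}$$

2. *Localization.* Fix a real Schwartz function $\chi$ with $\|\chi\|=1$ and spectrum in $[-1,1]$. Put $h_y(x)=m^{-1}\chi((x-y)/m^2)h(x)$, which lies in $H_X$. By Plancherel's theorem, $\int\sigma_{h_y}\,dy$ is the convolution of $\sigma_h$ with a probability measure on $[-m^{-2},m^{-2}]$. Shifts of this size change $w_0$ and $w_1$ by factors between $e^{-2/m}$ and $e^{2/m}$. Moreover,
$$\int\|(\cdot-y)h_y\|^2\,dy=Cm^4\|h\|^2\le Cm^4\int w_1\,d\sigma_h.$$
It follows from (11) that the inequality
$$\int_{|\xi|\le\rho'}w_0\,d\sigma_{h_y}\ge(1-o(1))\rho^{-2m}r_m(X_0)\Big(\int w_1\,d\sigma_{h_y}+m^{-5}\|(\cdot-y)h_y\|^2\Big)$$
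holds after integration in $y$. Hence it holds for some $y$ with $h_y\neq0$. Normalize this $h_y$ so that the last bracket equals $1$, and call it $h$ again. Then $\|h\|\le\|h^{(m)}\|\le1$ and $\|h\|_1\le Cm^{5/2}$.

3. *Truncation.* Let $\hat f$ be $\hat h$ times the trapezoid that equals $1$ for $|\xi|\le1+\eta$ and $0$ for $|\xi|\ge1+2\eta$. Then (7) holds and $\|f\|\le1$. The trapezoid is the transform of a difference of two Fejér kernels of norm $O(1/\eta)$ in $L^1$, so $\|f\|_1\le Cm^4$. By Lemma 1,
$$\int|\xi^2-1|\,d\sigma_h\le2\int_{|\xi|>1}(\xi^2-1)\,d\sigma_h\le2/m.$$
Since $|\xi^2-1|\le1$ on the spectrum of $f$, this proves (8).

On that spectrum $e^{2m(|\xi|-1)}\le e^{4m\eta^2}w_1(\xi)$. Therefore $\int e^{2t(|\xi|-1)}d\sigma_f\le1+o(1)$ for $t=m$ and for $t=0$, and by convexity for $0\le t\le m$. As $\sigma_f$ is even, $\|f(\cdot+it)\|^2=\int\cosh(2t\xi)\,d\sigma_f$, and (9) follows. Finally,
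$$\sum_j|f(x_j)|^2=\sum_j|(h-f)(x_j)|^2\le C\|h-f\|_{H^1}^2\le C(1+\eta)^{2-2m},$$
which gives (10). □

From now on $X$ and $f$ are as in Lemma 4, and we may assume $f\ne0$. The spectrum of $f$ has length less than $2\pi$, so $|f(x+it)|\le\|f(\cdot+it)\|$. In particular,
$$|f(x+it)|\le e^{2|t|}\quad(t\in\mathbb R),\qquad|f(x+it)|\le2e^{|t|}\quad(|t|\le m).\tag{12}$$

### 4.2. The local amplitude

We measure the amplitude of $f$, and its deviation from a sine wave, by
$$G(z)=\exp\Big(\frac1\pi\int_0^\pi\log|f(z-y)|\,dy\Big),\qquad W_s(x)=\max_{z\in\mathbb C,\ |z-x|\le s}|f''(z)+f(z)|.$$
The function $G$ is continuous. On each horizontal line its $L^1$- and $L^2$-norms are at most those of $f$, by the inequality of the means. From (8), Bernstein's inequality, and the sub-mean value property we have
$$\|W_{20}\|^2\le C/m,\qquad\|W_{20}\|_1\le Cm^4.\tag{13}$$

**Lemma 5.** (a) *For every $\theta>0$ there is a $C_\theta$ such that on the real line*
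$$(f^2+f'^2)^{1/2}\le(2+\theta)G+C_\theta W_4.$$

(b) *There is an absolute constant $\alpha\in(0,1)$ such that for real $x$*
$$\max_{|z-x|\le6}|f(z)|\le CG(x)^\alpha,\qquad W_5(x)\le CG(x)^\alpha W_{20}(x)^{1-\alpha}.$$

*Proof.* Both parts use the formula
$$f(z)=f(x)\cos(z-x)+f'(x)\sin(z-x)+\int_x^z\sin(z-\zeta)\,(f''+f)(\zeta)\,d\zeta.\tag{14}$$

(a) Let $a=(f(x)^2+f'(x)^2)^{1/2}>0$, and suppose that $W_4(x)\le\tau a$, where $\pi\tau\le1/4$. On $[x-\pi,x]$ the function $f/a$ differs from a translate of the sine by at most $\pi\tau$, and the same holds for the derivatives. For $0<u\le1/4$ the set $\{|f|\le ua\}$ therefore lies in at most two intervals on which $|f'|\ge a/2$. So it has measure at most $8u$.

The functions $\log|f/a|$ are thus uniformly integrable on $[x-\pi,x]$. As $\tau\to0$, their means tend uniformly to the mean of $\log|\sin|$, which is $-\log2$. For a sufficiently small $\tau=\tau(\theta)$ we conclude that $a\le(2+\theta)G(x)$. In the remaining case $a<W_4(x)/\tau$.

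(b) Let $M$ be the maximum of $|f|$ on $|z-x|\le20$. In this disk $u=\log(M/|f|)$ is the sum of a nonnegative harmonic function and of Green functions $g(\cdot,\zeta)$. For each summand, the mean over $[x-\pi,x]$ is at most an absolute constant $1/\alpha>1$ times the infimum over $|z-x|\le6$. For the harmonic part, and for poles with $|\zeta-x|>10$, this is Harnack's inequality. For the other poles the mean is bounded above and the infimum is bounded below by positive absolute constants. Hence
$$|f(z)|\le G(x)^\alpha M^{1-\alpha}\qquad(|z-x|\le6).$$
The first claim follows from (12).

Cauchy's estimate now gives $W_5\le CG^\alpha M^{1-\alpha}$, and $M\le C(G+W_{20})$ by (14) and (a). This proves the second claim when $G\le W_{20}$. Otherwise it follows from $W_5\le W_{20}$. □

### 4.3. Short gaps as a Riesz measure

The shortening of the gaps is recorded by
$$\varepsilon_j=\pi-(x_{j+1}-x_j),\qquad I_j=[x_{j+1},x_j+\pi),\qquad\nu=\sum_j\mathbf 1_{I_j}.$$
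Then $|I_j|=\varepsilon_j$, $0\le\nu\le3$, and
$$\sum_j\mathbf 1_{[x_j,x_j+\pi)}=1+\nu.\tag{15}$$

Let $\kappa(x)=m/(\pi(x^2+m^2))$ be the Poisson kernel, so that $\hat\kappa(\xi)=e^{-m|\xi|}$. Partition $\mathbb R$ into intervals $Q$ of length $m/12$, and let $3Q$ be the concentric interval of length $m/4$. For every positive measure $\lambda$,
$$\kappa(x+y)\le e^{|y|/m}\kappa(x),\qquad\|\kappa*\lambda\|^2\le\frac Cm\sum_Q\lambda(Q)^2.\tag{16}$$
The second inequality is Young's inequality for sequences. For $x\in3Q$ put
$$n_Q=\int_{3Q}\nu,\qquad p_Q(x)=\frac1\pi\int_{3Q}\nu(y)\log\frac{m}{2|x-y|}\,dy.$$
The logarithm is at least $\log2$, so $p_Q\ge c\,n_Q$.

**Lemma 6.** *There are a family $\mathcal Q$ of the intervals $Q$ and numbers $M_Q$ with $\sum_{Q\in\mathcal Q}M_Q^2\le C/m$ such that:*

(a) *if $Q\notin\mathcal Q$, then $G$ is negligible on $3Q$;*

(b) *if $Q\in\mathcal Q$, then $G\le M_Qe^{-p_Q}$ on $3Q$.*

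*Furthermore,*
$$\|\kappa*(\nu G)\|\le\frac{1+o(1)}{\sqrt2\,e\,m}.\tag{17}$$

*Proof.* If $f$ vanished on $X$, then by (15) the function $\log G(x+it)-|t|$ would be subharmonic. The first two steps repair the error (10).

1. *Zeros near the sampling points.* Let $\Lambda=m^{1/10}$ and $s=e^{-4\Lambda}$, and put
$$\mathcal J=\Big\{j:\max_{|z-x_j|\le4}|f(z)|\ge e^{-\Lambda}\Big\}.$$
The sum of the squares of these maxima is at most $C\iint_{|t|\le5}|f|^2\le C$. Hence $\#\mathcal J\le Ce^{2\Lambda}$.

Fix $j\in\mathcal J$. By (12), $u=16-\log|f|$ is nonnegative on $|z-x_j|\le8$. The three circles theorem with radii $s/2,4,8$ gives
$$\min_{|z-x_j|\le s/2}u\le(\Lambda+16)\frac{\log(16/s)}{\log2}\le C\Lambda^2.$$
If $f$ had no zero in $|z-x_j|<s$, Harnack's inequality would give $u(x_j)\le Cm^{1/5}$, contrary to (10). So $f$ has a zero $z_j$ in this disk. The $z_j$ are distinct, because $2s<m^{-2}$.

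2. *A subharmonic function.* Define $G_1$ in the same way as $G$, but for the entire function
$$f(z)\prod_{j\in\mathcal J}\frac{z-x_j}{z-z_j}.$$
The gradient of $z\mapsto\int_0^\pi\log|z-y|\,dy$ is bounded apart from logarithmic singularities at $0$ and $\pi$. Therefore
$$|\log G_1-\log G|\le C\,\#\mathcal J\,s\log(1/s)=o(1)$$
uniformly on $\mathbb C$. For $z=x+it$ put
$$U(z)=\max\big(\log G_1(z)-|t|,\ \log2-\Lambda\big).$$
This function is continuous, and
$$(1-o(1))\,G(z)e^{-|t|}\le e^{U(z)}\le(1+o(1))\,G(z)e^{-|t|}+2e^{-\Lambda}.\tag{18}$$
In particular, $U\le C$ for $|t|\le m$.

Let $\ell$ denote Lebesgue measure on the real axis, regarded as a measure on $\mathbb C$. In the sense of distributions,
$$\Delta(\log G_1-|t|)\ge2\Big(\sum_{j\in\mathcal J}\mathbf 1_{[x_j,x_j+\pi)}-1\Big)\ell.\tag{19}$$
Consider a real point. If it lies in $[x_j,x_j+\pi]$ for some $j\notin\mathcal J$, then $G<e^{-\Lambda}$ in a complex neighborhood of it, and $U$ is constant there. Near every other real point the right side of (19) equals $2\nu\ell\ge0$, by (15). Hence $U$ is subharmonic on $\mathbb C$, and
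$$\Delta U\ge2\,\mathbf 1_E\,\nu\,\ell,\qquad E=\{x\in\mathbb R:G(x)>3e^{-\Lambda}\}.\tag{20}$$
Let $\mathcal Q$ consist of those $Q$ for which $3Q\subset E$.

3. *Proof of* (a). Let $y\in3Q\setminus E$. By Lemma 5(b), $U\le C-\alpha\Lambda$ on $|z-y|\le1$. Also $U\le C$ on $|z-y|\le m$. The three circles theorem for subharmonic functions gives $U\le C-c\Lambda/\log m$ on $|z-y|\le m/2$. By (18), $G$ is negligible on $3Q$.

4. *Proof of* (b). Let $Q\in\mathcal Q$, $x\in3Q$, and $m/2\le r\le m$. By Jensen's formula and (20), the mean of $U$ over $|z-x|=r$ is at least $U(x)+p_Q(x)$. Convexity of the exponential and an average over $r$ give
$$G(x)^2e^{2p_Q(x)}\le M_Q^2:=\frac C{m^2}\iint_{\Pi_Q}e^{2U},$$
where $\Pi_Q=\{y+it:\operatorname{dist}(y,3Q)\le m,\ |t|\le m\}$. These rectangles have bounded overlap. By (18) and (9),
$$\sum_{Q\in\mathcal Q}M_Q^2\le C/m+Ce^{-2\Lambda}\#\mathcal Q.$$
The last term is at most $C\|G\|^2/m\le C/m$, because $G>3e^{-\Lambda}$ on each $Q\in\mathcal Q$.

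5. *Proof of* (17). The function $\nu G\mathbf 1_{\mathbb R\setminus E}$ is uniformly negligible and has $L^1$-norm $O(m^4)$, so its $L^2$-norm is negligible. It suffices to estimate $v=\kappa*(\mathbf 1_E\nu G)$, and we may assume $v\ne0$.

The function $V=\kappa*v$ is positive on $\mathbb R$ and holomorphic for $|t|<m$. For $|t|\le m-1$ we have $|\kappa(x+it)|\le m\kappa(x)$ and $e^{-m|\xi|-t\xi}\le1$. Hence
$$|V(x+it)|\le mV(x),\qquad\|V(\cdot+it)\|\le\|v\|.\tag{21}$$
Also $\|V\|_1\le Cm^4$. Consider the continuous function
$$N(t)=\int e^{U(x+it)}|V(x+it)|\,dx,\qquad|t|\le m-1.$$

We use the convexity argument for integral means in a strip, which goes back to Hardy, Ingham, and Pólya [3]. For each real $b$ the function $e^{U+bt}|V|$ is subharmonic. Integration in $x$, justified by (21), shows that $e^{bt}N(t)$ is convex. Thus $\log N$ is convex.

For a continuous subharmonic $\Phi$ one has $\Delta e^\Phi\ge e^\Phi\Delta\Phi$, as is seen by mollification. Apply this near the real axis to $\Phi=U+\log|V|$ and integrate in $x$. By (18) and (20),
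$$N'(0+)-N'(0-)\ge(2-o(1))\int_E\nu GV=(2-o(1))\|v\|^2.$$
Logarithmic convexity and the inequality $e^y\ge ey$ give, for $t>0$,
$$N(\pm t)\ge N(0)\exp\big(\pm tN'(0\pm)/N(0)\big)\ge\pm\,e\,t\,N'(0\pm).$$
Take $t=m-1$. By (18), (9), (21), and the Cauchy–Schwarz inequality, $N(\pm t)$ is at most $(2^{-1/2}+o(1))\|v\|$ plus a negligible term. Consequently
$$\|v\|^2\le\frac{1+o(1)}{\sqrt2\,e\,m}\,\|v\|+\text{a negligible term},$$
and (17) follows. □

By part (b), $f$ is small wherever the gaps are substantially shortened. The next lemma uses this to show that the deviation from a sine wave contributes only to lower order. Let $\tilde\nu=\nu*(1+|\cdot|)^{-4}$.

**Lemma 7.** *Both $\|\kappa*(\tilde\nu W_5)\|$ and $\|\kappa*(\nu W_4)\|$ are $o(1/m)$.*

*Proof.* If $|x-y|\le1$, then $W_4(y)\le W_5(x)$. Together with (16) this gives $\kappa*(\nu W_4)\le C\kappa*(\tilde\nu W_5)$, so only the first norm has to be estimated.

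On the intervals $Q\notin\mathcal Q$ the function $W_5$ is negligible by Lemmas 5(b) and 6(a). By (13), their total contribution is negligible.

Let $Q\in\mathcal Q$ and $\gamma=2/(1+\alpha)>1$. Lemmas 5(b) and 6(b) and Hölder's inequality give
$$\int_Q\tilde\nu W_5\le CM_Q^\alpha\,\|W_{20}\|_{L^2(Q)}^{1-\alpha}\Big(\int_Q\tilde\nu^\gamma e^{-\alpha p_Q}\Big)^{1/\gamma}.$$
Another application of Hölder's inequality, with (13), yields
$$\sum_{Q\in\mathcal Q}M_Q^{2\alpha}\|W_{20}\|_{L^2(Q)}^{2-2\alpha}\le C/m.$$
In view of (16) it remains to show that $\int_Q\tilde\nu^\gamma e^{-\alpha p_Q}\to0$ uniformly in $Q$.

Write $\tilde\nu=\nu_1+O(m^{-3/2})$, where
$$\nu_1(x)=\int_{|x-y|\le\sqrt m}\nu(y)(1+|x-y|)^{-4}\,dy.$$
On $Q$ we have $\nu_1\le Cp_Q/\log m$ and $p_Q\ge cn_Q$. Also $\int_Q\nu_1\le Cn_Q$. Therefore
$$\int_Q\tilde\nu^\gamma e^{-\alpha p_Q}\le\frac C{(\log m)^{\gamma-1}}\int_Q\nu_1p_Q^{\gamma-1}e^{-\alpha p_Q}+\frac C{\sqrt m}\le\frac{Cn_Qe^{-cn_Q}}{(\log m)^{\gamma-1}}+\frac C{\sqrt m}.$$
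This tends to zero uniformly. □

### 4.4. Proof of Theorem 3

For a finite measure $\lambda$ put $[\lambda]=\|\kappa*(e^{-i\rho x}\lambda)\|$. Then
$$[\lambda]^2=\frac1{2\pi}\int e^{-2m|\xi-\rho|}|\hat\lambda(\xi)|^2\,d\xi,\qquad[\lambda]\le\|\kappa*|\lambda|\|.\tag{22}$$

1. *A formula for the low frequencies.* Let
$$k(x)=f(x)+f(x+\pi)=\int_0^\pi(f''+f)(x+y)\sin y\,dy.$$
Then $|k|\le2W_4$ and $|\hat k(\xi)|=2|\cos(\pi\xi/2)|\,|\hat f(\xi)|$.

Put $\mu=\pi\sum_j\delta_{x_j}$, where $\delta_x$ is the unit mass at $x$, and put $\psi=\pi^{-1}\mathbf 1_{[0,\pi)}$. By (15), $\psi*\mu=1+\nu$. Since $\hat\psi$ has no zero in $(-2,2)$, there is a Schwartz function $K$, depending only on $\rho$, with $\hat K\hat\psi=1$ on a neighborhood of $[-1-\rho,1+\rho]$. The Fourier transform of
$$\mu-K*\psi*\mu=\mu-1-K*\nu$$
vanishes on this neighborhood. The spectrum of $k$ lies in $[-1-2\eta,1+2\eta]$. Hence, for large $m$, the finite measure $k\mu-k\,(K*\nu)$ has the same Fourier transform as $k$ on $[-\rho',\rho']$.

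Now $|k\,(K*\nu)|\le C\tilde\nu W_5$. From (7), the symmetry of $\sigma_f$, (22), and Lemma 7 we obtain
$$\rho^{-2m}r_m(X_0)\le\frac{1+o(1)}{2\cos^2(\pi\rho/2)}\big([k\mu]+o(1/m)\big)^2.\tag{23}$$

2. *The main term.* Fix $0<\theta<1$. Since $k(x_j)=f(x_j)+f(x_{j+1})+\int_{I_j}f'$, Lemma 5(a) gives
$$|k(x_j)|\le(2+\theta)\int_{I_j}G+C_\theta\int_{I_j}W_4+|f(x_j)|+|f(x_{j+1})|.\tag{24}$$
If $x_j$ lies in some $Q\in\mathcal Q$, let $c_j$ be the real number closest to $\pi k(x_j)$ subject to
$$|c_j|\le(2+\theta)\pi\int_{I_j}G.\tag{25}$$
Otherwise let $c_j=0$. Put $\lambda=\sum c_j\delta_{x_j}$. We claim that
$$[k\mu]\le[\lambda]+o(1/m).\tag{26}$$

Indeed, the terms with $W_4$ in (24) contribute $o(1/m)$ to $\|\kappa*|k\mu-\lambda|\|$, by (16) and Lemma 7. For the other terms note that (16) implies $\|\kappa*\sum a_j\delta_{x_j}\|^2\le C\sum a_j^2$ for $a_j\geq0$. The values $f(x_j)$ are negligible in $\ell^2$ by (10). For $x_j$ outside the intervals of $\mathcal Q$, the numbers $\int_{I_j}G$ are uniformly negligible and have sum $O(m^4)$, so they too are negligible in $\ell^2$. This proves (26).

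By (25), (16), and (17),
$$\|\kappa*|\lambda|\|\le(2+\theta)\pi e^{\pi/m}\|\kappa*(\nu G)\|\le\frac{(2+\theta)\pi+o(1)}{\sqrt2\,e\,m}.\tag{27}$$
Combining (22), (23), (26), and (27), we find
$$\limsup_{m\to\infty} m^2\rho^{-2m}R_m(\rho)\le(1+\theta/2)^2\,\Gamma(\rho).$$
Letting $\theta\to0$ proves the first assertion.

3. *Rational $\rho$.* Let $\rho=a/b$ with positive integers $a,b$. We show that the inequality in (22) now entails a definite loss. The constants below do not depend on $\theta$ or on the parameter $\tau$.

Put $s_j=\pi j-x_j$, so that $s_{j+1}-s_j=\varepsilon_j$. Then
$$|\sin a(s_i-s_j)|=|\sin a(x_i-x_j)|\le b\,|\sin\rho(x_i-x_j)|.$$
Expanding the squares gives
$$\|\kappa*|\lambda|\|^2-[\lambda]^2=\sum_{i,j}\big(|c_ic_j|-c_ic_j\cos\rho(x_i-x_j)\big)(\kappa*\kappa)(x_i-x_j).$$
All terms are nonnegative. Since $1-|\cos y|\ge\frac12\sin^2y$, and $\kappa*\kappa\ge c/m$ on $[-m,m]$, it follows that
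$$\|\kappa*|\lambda|\|^2-[\lambda]^2\ge\frac cm\sum_{Q\in\mathcal Q}\ \sum_{x_i,x_j\in Q}|c_ic_j|\sin^2a(s_i-s_j).\tag{28}$$

Let $x_j\in Q\in\mathcal Q$. On $I_j$ we have both $p_Q\ge cn_Q$ and $p_Q\ge c\,\varepsilon_j\log m$. By (25) and Lemma 6(b),
$$|c_j|\le CM_Q\,\varepsilon_j\,e^{-cn_Q}\,m^{-c\varepsilon_j}.\tag{29}$$

Fix $0<\tau<1$ and $x_i\in Q$. Call $j$ *resonant* if $x_j\in Q$ and $|\sin a(s_i-s_j)|<\tau$. The intervals $[s_j,s_{j+1})$ with $x_j\in Q$ tile an interval of length at most $n_Q$. If $j$ is resonant and $\varepsilon_j\le\tau$, then $[s_j,s_{j+1})$ lies within distance $C\tau$ of $s_i+(\pi/a)\mathbb Z$. These $\varepsilon_j$ therefore add up to at most $C\tau(1+n_Q)$. For the indices with $\varepsilon_j>\tau$ we use the last factor in (29). Altogether,
$$\sum_{j\text{ resonant}}|c_j|\le CM_Q(\tau+m^{-c\tau})\le2C\tau M_Q$$
once $m$ is large in terms of $\tau$.

The right side of (28) is thus at least
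$$\frac{c\tau^2}m\sum_{Q\in\mathcal Q}|\lambda|(Q)\big(|\lambda|(Q)-C\tau M_Q\big)\ge\frac{c\tau^2}{2m}\sum_{Q\in\mathcal Q}\big(|\lambda|(Q)^2-C^2\tau^2M_Q^2\big).$$
By (16) and $\sum M_Q^2\le C/m$ we arrive at
$$[\lambda]^2\le(1-c\tau^2)\,\|\kappa*|\lambda|\|^2+C\tau^4m^{-2}.$$
Use this together with (23), (26), and (27). Letting $m\to\infty$ and then $\theta\to0$ gives
$$\limsup_{m\to\infty}\frac{m^2R_m(\rho)}{\rho^{2m}}\le(1-c\tau^2)\,\Gamma(\rho)+C\tau^4.$$
For small $\tau$ the right side is less than $\Gamma(\rho)$. □

**Corollary 2.** *Let $0<\rho<1$. Then $m^2\rho^{-2m}R_m(\rho)$ tends to $\Gamma(\rho)$ if and only if $\rho$ is irrational. For rational $\rho$ all its limit points lie in $[0.68\,\Gamma(\rho),\Gamma(\rho))$. In either case there is a constant $C(\rho)$ such that*
$$\frac{\rho^{2m}}{1+e^2m^2}\le R_m(\rho)\le C(\rho)\frac{\rho^{2m}}{m^2}\qquad\text{for all }m\ge1.$$

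*Proof.* Combine Theorems 1, 2, and 3, and note that $\operatorname{sinc}^2(\pi/L)\ge\operatorname{sinc}^2(\pi/3)>0.68$. □
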